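# A SHORT PROOF OF SCHIROTZEK'S FARKAS TYPE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A$ be a weakly continuous linear mapping between dual pairs of real vector spaces, and let $P$, $Q$ be convex sets containing zero, at least one of them a cone. Schirotzek proved that the polar of $P\cap A^{-1}Q$ equals $P^\circ+A'(Q^\circ)$ if $A\overline P$ meets the Mackey interior of $Q$, and equals the closure of this sum if $P$ and $Q$ are closed. We obtain the first statement from a single separation, with no closedness criterion, compactness argument or conjugate calculus. The second statement and the associated duality theorem are also proved.

**Key words:** Farkas type theorems, polar sets, separation of convex sets, duality in linear programming.

**Classification:** 47A05, 46A22, 90C05

---

## 1. Introduction

Let $A$ be a weakly continuous linear mapping, and let $P$ and $Q$ be convex sets in its domain and range space. Assume that both sets contain zero and that at least one is a cone. The main theorem of Schirotzek [12, Theorem 3] states that

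$$(P\cap A^{-1}Q)^\circ=\overline{P^\circ+A'(Q^\circ)}\tag{1}$$

if $P$ and $Q$ are closed, and that

$$(P\cap A^{-1}Q)^\circ=P^\circ+A'(Q^\circ),\tag{2}$$

whether they are closed or not, provided that

$$\overline P\cap A^{-1}(\operatorname{int}Q)\neq\emptyset .\tag{3}$$

Both equations descend from the theorem of Farkas [3] on linear inequalities.

The substantial part is (2). In [12] it is assembled from equation (1), a lemma on the closure of an intersection, and a criterion for the closedness of a sum, which is quoted without a full proof.

Theorem 1 below is the statement about (1). Its proof is the usual short bipolar argument.

Theorem 2 is the statement about (2), and its proof is the purpose of this note. It uses none of the three ingredients just listed. Given $u$ in the left-hand side of (2), we separate the image of $P$ under $x\mapsto(Ax,\langle x,u\rangle)$ from $(\operatorname{int}Q)\times(1,\infty)$ and read off the decomposition of $u$.

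Separation in the space of constraint and objective values is a classical idea from the theory of Lagrange multipliers (see Hurwicz [4] and Luenberger [8, §8.3]). Neither this idea nor the theorems are claimed as new. The contribution is an arrangement of the argument that omits the auxiliary steps of [12] and of the shortest related proofs known to us [2], [9], [13]. The comparison is made at the end of Section 4.

In Section 5, the same separation gives the duality theorem of [12] under its original hypotheses (Theorem 3).

## 2. Notation and terminology

Throughout, $(E,E')$ and $(F,F')$ are dual pairs of real vector spaces, $A:E\to F$ is linear and weakly continuous, and $A':F'\to E'$ is its adjoint. A bar denotes weak closure, and "closed" means weakly closed. The symbol $\operatorname{int}$ refers to the Mackey topology $\tau(F,F')$. For the weak and the Mackey topology alike, the continuous linear functionals on $F$ are exactly the elements of $F'$.

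The polar of $X\subset E$ is

$$X^\circ=\{u\in E'\mid \langle x,u\rangle\le 1\text{ for all }x\in X\},$$

and polars in the other spaces are defined in the same way. We call $X$ a cone if $\lambda X\subset X$ for all $\lambda\ge0$. A linear functional that is at most $1$ on a cone is at most $0$ on it.

We use the basic separation theorem [11, Theorem 3.4(a)].

**(S)** *If $U$ and $C$ are disjoint nonempty convex sets in a real topological vector space and $U$ is open, then there are a continuous linear functional $f$ and a number $\gamma$ such that $f(a)<\gamma\le f(c)$ for all $a\in U$, $c\in C$.*

For Theorem 1 only, we also use its standard consequence, the bipolar theorem [1, p. 52].

**(B)** *If $X$ is convex and contains zero, then $X^{\circ\circ}=\overline X$.*

## 3. Results concerning equation (1)

One inclusion is common to (1) and (2).

**Lemma 1.** *If at least one of the sets $P\subset E$, $Q\subset F$ is a cone, then*

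$$P^\circ+A'(Q^\circ)\subset(P\cap A^{-1}Q)^\circ .$$

**Proof.** Let $w\in P^\circ$, $v\in Q^\circ$ and $x\in P\cap A^{-1}Q$. In the sum $\langle x,w+A'v\rangle=\langle x,w\rangle+\langle Ax,v\rangle$, both terms are at most $1$, and one of them is at most $0$. ∎

**Theorem 1** ([12, Theorem 3 (i)]). *Let $P\subset E$ and $Q\subset F$ be closed convex sets containing zero, at least one of them a cone. Then (1) holds.*

**Proof.** Put $M=P\cap A^{-1}Q$ and $N=P^\circ+A'(Q^\circ)$. The convex set $N$ contains $0$, $P^\circ$ and $A'(Q^\circ)$. So, by (B), every $x\in N^\circ$ satisfies $x\in P^{\circ\circ}=P$ and $Ax\in Q^{\circ\circ}=Q$. Thus $N^\circ\subset M$, whence $M^\circ\subset N^{\circ\circ}=\overline N$. Since $M^\circ$ is closed, Lemma 1 gives $\overline N\subset M^\circ$. ∎

As recorded in [12], this statement goes back to Hurwicz [4] when $P=E$ and $Q$ is a cone. An equivalent form of the general case was announced by Levine and Pomerol [6].

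## 4. Results concerning equation (2)

All the work is done in the next lemma.

**Lemma 2.** *Let $P\subset E$ and $Q\subset F$ be convex sets satisfying (3). Let $u\in E'$ and $\alpha\in\mathbb R$ be such that $\langle x,u\rangle\le\alpha$ on $P\cap A^{-1}Q$. Then there is $v\in F'$ with*

$$\langle x,u-A'v\rangle+\langle y,v\rangle\le\alpha\qquad\text{for all }x\in P,\ y\in Q.\tag{4}$$

**Proof.** Give $F$ the Mackey topology. By hypothesis, the convex subsets

$$U=(\operatorname{int}Q)\times(\alpha,\infty),\qquad C=\{(Ax,\langle x,u\rangle)\mid x\in P\}$$

of $F\times\mathbb R$ are nonempty and disjoint, and $U$ is open. By (S), there are $v\in F'$ and $\lambda\in\mathbb R$, $\gamma\in\mathbb R$ such that

$$\langle y,v\rangle-\lambda t<\gamma\le\langle x,A'v-\lambda u\rangle\qquad(y\in\operatorname{int}Q,\ t>\alpha,\ x\in P).\tag{5}$$

Since $A'v-\lambda u\in E'$, this remains true for $x\in\overline P$.

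Take $x_0\in\overline P$ with $Ax_0\in\operatorname{int}Q$. For $x=x_0$ and $y=Ax_0$, (5) gives $\lambda\,(t-\langle x_0,u\rangle)>0$ for all $t>\alpha$. Hence $\lambda>0$, and we may rescale so that $\lambda=1$.

For $y\in Q$ and $0<s<1$, the set $(1-s)y+s\operatorname{int}Q$ is an open subset of $Q$. We may therefore put $(1-s)y+sAx_0$ in place of $y$ in (5). Letting $s\downarrow0$ and $t\downarrow\alpha$ gives (4). ∎

**Theorem 2** ([12, Theorem 3 (ii)]). *Let $P\subset E$ and $Q\subset F$ be convex sets containing zero, at least one of them a cone. If (3) holds, then so does (2).*

**Proof.** Let $u\in(P\cap A^{-1}Q)^\circ$, and take $v$ from Lemma 2 with $\alpha=1$. Setting $x=0$ in (4) gives $v\in Q^\circ$, and setting $y=0$ gives $u-A'v\in P^\circ$. So $u\in P^\circ+A'(Q^\circ)$. The other inclusion is Lemma 1. ∎

This completes the proof of both parts of Schirotzek's theorem. The closedness of $P^\circ+A'(Q^\circ)$, which [12] needs as an input, is now a consequence, because every polar is closed. The cone hypothesis enters only through Lemma 1. It cannot be dropped there, as the identity mapping of $\mathbb R$ with $P=Q=[-1,1]$ shows.

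Special cases of Theorem 2 were obtained before [12] by Kretschmer [5] and by Levine and Pomerol [7]. When $x_0$ is taken in $P$, Lemma 2 is a case of the Fenchel–Rockafellar duality theorem [10]. Quoting that theorem would only move the work elsewhere, so the relevant comparison is with proofs of results of this kind.

The closest one we know is that of Cuong and Tran [2, Theorem 4.1], for the intersection of two convex sets in a vector space without topology. It uses the same pair of sets as Mordukhovich and Nam [9, Theorem 4.1], namely a half-cylinder and the hypograph of an affine function over a convex set. The proof in [2] determines the algebraic interior of the hypograph, separates, shows that the scalar multiplier is nonnegative, and excludes the value zero by contradiction. A linear mapping is then handled by a second application of the result in a product of three spaces [2, Theorem 4.4].

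Simons [13, Theorems 4 and 7, Corollary 11] proceeds analytically. He constructs an auxiliary functional, proves that it is finite and sublinear, and establishes a seminorm estimate to which the resulting sandwich theorem applies. Both [2] and [13] go on to cover general convex functions. To deduce Theorem 2 from either, one must still replace the point $x_0\in\overline P$ by a point of $P$.

The proof of Lemma 2 avoids these steps for three reasons.

1. Both $A$ and $u$ are placed in the set $C$, which is just a linear image of $P$. The other set is visibly open. So there is no interior to determine, no auxiliary functional and no chain rule.
2. The strict inequality in (S) is kept until $x_0$ has been inserted. One substitution then gives $\lambda>0$, with no separate case $\lambda=0$.
3. The passage from $P$ to $\overline P$ is made after the separation, when it concerns a single element of $E'$. So $x_0$ need not be moved, and the Mackey continuity of $A$, used in [12], is not required.

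## 5. Duality in linear programming

Lemma 2 does not require the sets to contain zero. For this reason it yields the application in [12] directly, without the intermediate Lemma 4 of that paper.

**Theorem 3** ([12, Theorem 4]). *Let $P\subset E$ and $Q\subset F$ be convex sets containing zero, at least one of them a cone. Let $y_0\in F$ and $u_0\in E'$. Assume that $Ax_0-\rho_0y_0\in\operatorname{int}Q$ for some $x_0\in P$, $\rho_0>0$, and that*

$$G=\{v\in Q^\circ\mid u_0-A'v\in P^\circ\}$$

*is nonempty. Then*

$$\min_{v\in G}\langle y_0,v\rangle=\sup\left\{\frac{\langle x,u_0\rangle-1}{\rho}\ \middle|\ x\in P,\ \rho>0,\ Ax-\rho y_0\in Q\right\},\tag{6}$$

*the minimum being attained. If both sets are cones, the common value is*

$$\sup\{\langle x,u_0\rangle\mid x\in P,\ Ax-y_0\in Q\}.$$

**Proof.** Denote the supremum in (6) by $\beta$. For $v\in G$ and any pair $(x,\rho)$ admitted in (6), the cone hypothesis gives

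$$\langle x,u_0\rangle-\rho\langle y_0,v\rangle=\langle x,u_0-A'v\rangle+\langle Ax-\rho y_0,v\rangle\le1 .$$

Hence $\beta\le\langle y_0,v\rangle$. As $G\ne\emptyset$ and $(x_0,\rho_0)$ is admitted, $\beta$ is finite.

Apply Lemma 2 to the sets $P\times(0,\infty)$ and $Q$, the mapping $(x,\rho)\mapsto Ax-\rho y_0$, the functional $(u_0,-\beta)$ and $\alpha=1$. It provides $v\in F'$ with

$$\langle x,u_0-A'v\rangle+\rho\,(\langle y_0,v\rangle-\beta)+\langle y,v\rangle\le1\qquad(x\in P,\ \rho>0,\ y\in Q).$$

Letting $\rho\to\infty$ shows that $\langle y_0,v\rangle\le\beta$. Letting $\rho\downarrow0$, once with $x=0$ and once with $y=0$, shows that $v\in G$. This proves (6).

If both sets are cones, write $x=\rho z$ in (6). The constraints become $z\in P$ and $Az-y_0\in Q$, and the objective becomes $\langle z,u_0\rangle-1/\rho$. Letting $\rho\to\infty$ gives the last assertion. ∎

The mapping $(x,\rho)\mapsto Ax-\rho y_0$ is taken from [12].
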